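# Optimal Reproduction Alphabets of Gaussian Mixtures: Finite Codebooks and Geometric Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reproduction law that attains the mean-squared error rate-distortion function (RDF) of a $K$-component Gaussian mixture model (GMM). For scalar GMMs there are three regimes in the water level $\theta=-1/(2R'(D))$. Up to the smallest component variance $\sigma_{\min}^2$, the law is the classical deconvolved mixture. We prove that from the largest variance $\sigma_{\max}^2$ onward it has at most $K$ atoms. Strictly between the two, its atoms form an infinite sequence that is asymptotically geometric in both directions, and the rate penalty of an $M$-point reproduction alphabet decays doubly exponentially in $M$. If exactly one component has variance below $\theta$, the limiting ratio in this middle regime is $\gamma=(\sigma_{\max}^2+\theta)/(\sigma_{\max}^2-\theta)$ and the penalty is $\exp(-\gamma^{M+o(M)})$.

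For GMMs in $\mathbb R^d$, we prove that some finite alphabet size is exactly optimal on an interval adjacent to $D_{\max}$ if and only if the sub-Gaussian variance proxy of the mixture exceeds every eigenvalue of every component covariance. This answers a question of Wang and Gündüz.

## I. Introduction

Gaussian mixtures are a standard source model in lossy compression, yet the test channel that attains their RDF is understood only at low distortion. There the Shannon lower bound (SLB) is tight [2], and Wang and Gündüz [1] attain it by simulating the posterior component label and then applying a Gaussian code. For low rates they propose stochastic scalar quantization (SSQ), which simulates a test channel with $M$ output points and operates at the alphabet-constrained rate $R_M(D)$. They show that $R_2$ matches $R$ to first order at $D_{\max}$, and ask whether a finite $M$ can be exactly optimal on an interval adjacent to $D_{\max}$.

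Two broader questions lie behind this one. What is the optimal reproduction law of a GMM once the SLB fails, and how large an alphabet is needed to approach its performance?

Earlier work gives partial information. Fix [3] proved that the optimal law of a bounded scalar source is finite, and Rose [4] proved discreteness for scalar sources whenever the SLB is not tight. Polyanskiy and Wu [5] bound the number of atoms in the equivalent maximum likelihood problem in terms of the squared range of the data. Zou et al. [6] analyze the first transition near zero rate for compactly supported scalar sources. These results do not count or locate the atoms of a GMM, whose support is unbounded. For deterministic entropy-constrained quantizers, György et al. [7] showed that Gaussian tails separate finite from infinite codebooks. As for the cost of a finite alphabet, $R_M\to R$ by [8], and Gauss quadrature gives exponential convergence in the analogous Gaussian channel problem [9].

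One might expect that, when a component is wider than the water level, the optimal law imitates its Gaussian reproduction by a fine grid of atoms. We show that once the SLB fails, the law has only $\Theta(\log r)$ atoms in $[-r,r]$. A single narrow component, however small its weight, forces this behavior on both tails.

Our contributions are the following.

- For every scalar GMM and every distortion, we classify the optimal law as a deconvolved mixture, an asymptotically geometric sequence of atoms, or a law with at most $K$ atoms (Theorem 1). The limiting ratios belong to an explicit finite list. They are determined exactly when only one component is narrower than the water level, and hence for all two-component mixtures.
- In the geometric regime, we prove that $R_M(D)-R(D)$ decays doubly exponentially, and we express the exact exponent through the two ratios (Theorem 2).
- In every dimension, we answer the question of [1] by a necessary and sufficient condition (Theorem 3).

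The scalar proofs use the fact that Gaussian smoothing does not create sign changes [10], which Dytso et al. [11] used to count the atoms of capacity-achieving inputs. Inserting mixture components one at a time along the heat flow is a device of Kalai, Moitra and Valiant [12]. In the middle regime there are infinitely many sign changes, so a global count gives nothing. We therefore localize the count, exclude densely spaced atoms by an integral identity, and classify the scaling limits of the support. The multivariate proof uses the transcendence argument of [13]–[15].

Section II formulates the problem. Section III treats scalar GMMs, Section IV the cost of a finite alphabet, and Section V multivariate GMMs. Section VI concludes.

## II. Problem Formulation

### A. Source and Rate-Distortion Function

The source $X\in\mathbb R^d$ has density

$$p(x)=\sum_{k=1}^K\pi_k\,\mathcal N(x;\mu_k,\Sigma_k),\qquad \pi_k>0,\quad \Sigma_k\succ0. \tag{1}$$

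We assume $\mathbb EX=0$ and put $D_{\max}=\mathbb E\|X\|^2$. The RDF $R(D)$ is the infimum of $I(X;Y)$, in nats, subject to $\mathbb E\|X-Y\|^2\le D$. Restricting $Y$ to at most $M$ values defines $R_M(D)$. Set

$$\tau^2=\sup_{t\ne0}\frac{2\log\mathbb E e^{t^{\mathsf T}X}}{\|t\|^2},\qquad \lambda^*=\max_k\lambda_{\max}(\Sigma_k). \tag{2}$$

Then $\lambda^*\le\tau^2<\infty$. We write $\varphi_t$ for the density of $\mathcal N(0,tI)$, and $\varphi=\varphi_1$. Positive constants $C$ and $\varepsilon$ may depend on the source and on $D$.

### B. The Optimal Reproduction Law

The next lemma collects standard facts [2], [16]. Appendix A gives a proof.

**Lemma 1 (Optimality conditions).** *For each $\theta>0$, a unique law $Q_\theta$ maximizes $\mathbb E\log(Q*\varphi_\theta)(X)$. With $q=Q_\theta*\varphi_\theta$,*

$$c(y):=\int\varphi_\theta(x-y)\frac{p(x)}{q(x)}\,dx\le1,\quad\text{with equality on }\operatorname{supp}Q_\theta. \tag{3}$$

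*The water level $\theta(D)=-1/(2R'(D))$ is an increasing homeomorphism from $(0,D_{\max})$ onto $(0,\tau^2)$. For $\theta=\theta(D)$, the unique channel attaining $R(D)$ is*

$$W(dy\mid x)=\varphi_\theta(x-y)\,Q_\theta(dy)/q(x). \tag{4}$$

*Its output $Y$ has law $Q_\theta$ and satisfies $\mathbb E[X\mid Y]=Y$.*

**Lemma 2 (Stability).** *Let $\theta=\theta(D)$. If a channel of distortion at most $D$ has output $Y'\sim Q'$, and $q'=Q'*\varphi_\theta$, then*

$$I(X;Y')-R(D)\ge\tfrac14(2\pi\theta)^d\int p\,(q-q')^2. \tag{5}$$

*Consequently, $R_M(D)=R(D)$ if and only if $|\operatorname{supp}Q_\theta|\le M$.*

*Proof.* By (21) in Appendix A, the left side is at least $\int p\log(q/q')$. Apply $-\log\xi\ge1-\xi+(1-\sqrt\xi)^2$ with $\xi=q'/q$. Since $\int pq'/q=\int c\,dQ'\le1$ and $q,q'\le(2\pi\theta)^{-d/2}$, we obtain (5).

If $R_M(D)=R(D)$, then (5) gives $M$-point laws $Q_n'$ with $Q_n'*\varphi_\theta\to q$ in $L^2(p)$. Any vague subsequential limit has at most $M$ support points and equals $Q_\theta$. The converse is immediate. ∎

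## III. The Optimal Reproduction Law of a Scalar GMM

### A. The Three Regimes

Let $d=1$, with component variances $\sigma_k^2$.

**Theorem 1 (Structure of the optimal law).**

1. *If $\theta\le\sigma_{\min}^2$, then $Q_\theta=\sum_k\pi_k\mathcal N(\mu_k,\sigma_k^2-\theta)$.*

2. *Let $\sigma_{\min}^2<\theta<\sigma_{\max}^2$. Put $\rho=1-\theta/\sigma_{\max}^2$ and $K_-=|\{k:\sigma_k^2<\theta\}|$. For $m\ge0$, let $\gamma_m>1$ be the solution of*
$$\gamma^m(1+\gamma)=2/\rho. \tag{6}$$
*The support of $Q_\theta$ is an increasing sequence $(y_j)_{j\in\mathbb Z}$, unbounded in both directions. There are integers $m_+,m_-\ge0$ with $m_++m_-\le K_--1$ such that*
$$\lim_{j\to\infty}\frac{y_{j+1}}{y_j}=\gamma_{m_+},\qquad \lim_{j\to\infty}\frac{y_{-j-1}}{y_{-j}}=\gamma_{m_-}. \tag{7}$$
*In particular, if $K_-=1$, both limits equal $\gamma_0=(\sigma_{\max}^2+\theta)/(\sigma_{\max}^2-\theta)$.*

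3. *If $\theta\ge\sigma_{\max}^2$, then $|\operatorname{supp}Q_\theta|\le K$.*

Part 1 is classical, since the stated law gives $q=p$. It also shows that the bound in part 3 is attained when the means are distinct and all variances equal $\theta$.

**Example 1.** Let $p=\frac12\mathcal N(-\mu,\sigma^2)+\frac12\mathcal N(\mu,\sigma^2)$ with $\mu>0$, so that $\tau^2=\mu^2+\sigma^2$. The SLB is tight for $D\le\sigma^2$. For $\sigma^2\le\theta<\tau^2$, part 3 and symmetry give two equiprobable atoms $\pm a$. The rest of the RDF is therefore

$$D=\mu^2+\sigma^2-a^2,\qquad R=\frac{a^2}{\theta}-\mathbb E\log\cosh\frac{aX}{\theta},$$

where $a$ is the positive root of $a=\mathbb E[X\tanh(aX/\theta)]$.

For parts 2 and 3 we may assume $\theta>\sigma_{\min}^2$. We rescale so that $\theta=1$, and write

$$Q=Q_1,\qquad u=1-p/q,\qquad \Delta=1-c=\varphi*u\ge0 .$$

By (3), $\Delta$ vanishes on $\operatorname{supp}Q$, extends to an entire function, and

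$$\int_x^{x+1}\frac pq\le\frac1{\varphi(1)},\qquad |\Delta(y+iz)|\le2e^{z^2/2}. \tag{8}$$

If $\Delta\equiv0$, then $p=q$, so $e^{\xi^2/2}\mathbb Ee^{i\xi X}$ is bounded. This is false, because the components of smallest variance contribute $e^{(1-\sigma_{\min}^2)\xi^2/2}$ times a nonzero almost periodic function. Thus the zeros of $\Delta$ are isolated and $Q$ is discrete, as in [4].

### B. A Localized Sign-Change Bound

All measures in this subsection have uniformly bounded total variation on unit intervals. Let $\nu_-,\nu_+$ be nonnegative measures and let $n\ge1$. A signed measure $f$ has *type* $(n;\nu_-,\nu_+)$ if there are $-\infty\le a\le b\le\infty$ such that:

- $f\le\nu_-$ on $(-\infty,a]$ and $f\le\nu_+$ on $[b,\infty)$;
- $f\ge0$ on at most $n$ disjoint subintervals of $(a,b)$, which may be single points, and $f\le0$ on the rest of $(a,b)$.

**Lemma 3 (Smoothing preserves type).** *Let $f$ have type $(n;\nu_-,\nu_+)$ and let $g=\varphi_t*f$, $t>0$. There are $a'\le b'$ such that $g\le\varphi_t*\nu_-$ on $(-\infty,a']$, $g\le\varphi_t*\nu_+$ on $[b',\infty)$, and $\{g>0\}\cap(a',b')$ has at most $n$ connected components.*

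*Proof.* We use a test function of Chebyshev–Markov type. Put $a'=\inf\{g>\varphi_t*\nu_-\}$ and $b'=\sup\{g>\varphi_t*\nu_+\}$. If $a'\ge b'$, replacing $a'$ by $b'$ proves the claim.

Otherwise, suppose there are more than $n$ components. We can then choose $z_0<\dots<z_{2n}$ with $(-1)^ig(z_i)\ge0$ and

$$g(z_0)>(\varphi_t*\nu_-)(z_0),\qquad g(z_{2n})>(\varphi_t*\nu_+)(z_{2n}). \tag{9}$$

These inequalities exclude $a=b=\pm\infty$. If $a=-\infty$, replace it by a sufficiently negative number and add $f^+\mathbf 1_{(-\infty,a]}$ to $\nu_-$, which preserves (9). Treat $b=\infty$ in the same way.

List the endpoints of the subintervals with repetition, padding with copies of $a$ to obtain $2n$ points. Choose a nonzero function

$$\psi(x)=\sum_{i=0}^{2n}w_i\varphi_t(x-z_i)$$

that vanishes at these points with the listed multiplicities. By Descartes' rule for exponential sums, $\psi$ has no further zeros and the $w_i$ alternate strictly in sign. Take $w_0>0$. Then $\psi\le0$ on the subintervals and $\psi\ge0$ elsewhere, so $\int_{(a,b)}\psi\,df\le0$.

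The derivative of $\psi/\varphi_t(\cdot-z_{2n})$ is an exponential sum with $2n$ terms. It has at most $2n-1$ zeros, and Rolle's theorem places all of them in the convex hull of the zeros of $\psi$. The ratio therefore increases from $0$ to $w_{2n}$ after the last zero. Hence $0\le\psi\le w_{2n}\varphi_t(\cdot-z_{2n})$ on $[b,\infty)$, and likewise $0\le\psi\le w_0\varphi_t(\cdot-z_0)$ on $(-\infty,a]$. It follows that

$$w_0g(z_0)+w_{2n}g(z_{2n})\le\int\psi\,df\le w_0(\varphi_t*\nu_-)(z_0)+w_{2n}(\varphi_t*\nu_+)(z_{2n}),$$

contradicting (9). ∎

Define the Markov kernel $P(A\mid y)=\int\varphi(x-y)W(A\mid x)\,dx$.

**Lemma 4 (Localization).** *Take $n\ge1$ consecutive atoms of $Q$, and let $A_-$ and $A_+$ be the sets of atoms to their left and right. There is an interval $(a,b)$ containing at most $n+K_--1$ atoms such that $\Delta\le P(A_-\mid\cdot)$ on $(-\infty,a]$ and $\Delta\le P(A_+\mid\cdot)$ on $[b,\infty)$.*

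*Proof.* The measure $Q-\sum_{\sigma_k^2\ge1}\pi_k\mathcal N(\mu_k,\sigma_k^2-1)$ has type $(n;Q\mathbf 1_{A_-},Q\mathbf 1_{A_+})$. Run the heat flow on it for unit time. For each $k$ with $\sigma_k^2<1$, subtract $\pi_k\delta_{\mu_k}$ at time $1-\sigma_k^2$. The result is $q-p$.

Each subtraction increases $n$ by at most one, and Lemma 3 applies between subtractions. Dividing by $q$ shows that $u$ has type $(n+K_-;W(A_-\mid\cdot),W(A_+\mid\cdot))$. A final application of Lemma 3 gives the two bounds, with at most $n+K_-$ components of $\{\Delta>0\}$ in $(a,b)$. The atoms are isolated zeros of $\Delta\ge0$, so the count follows. ∎

*Proof of Theorem 1, part 3.* Start the same procedure from $Q$, which has type $(1;0,0)$. Subtract all $K$ components at their times $1-\sigma_k^2\ge0$. Then $\{\Delta>0\}$ has at most $K+1$ components, so $\Delta$ has at most $K$ real zeros. ∎

### C. Scaling Limits

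For the rest of Section III, assume $\sigma_{\min}^2<1<\sigma_{\max}^2$. The function $\Lambda(x)=\log q(x)+x^2/2$ is convex and at most $x^2/2$. Hence every sequence $r_n\to\infty$ has a subsequence along which

$$r_n^{-2}\Lambda(r_nx)\to\Phi(x),\qquad \operatorname{dist}(x,r_n^{-1}\operatorname{supp}Q)\to\operatorname{dist}(x,S)$$

locally uniformly, with $\Phi$ convex and $S$ closed. We call $(\Phi,S)$ a *scaling limit*, and put $\mathcal C=\{x:\Phi(x)=\rho x^2/2\}$.

**Lemma 5 (Properties of scaling limits).** *Let $x_n\to x$.*

1. *$\rho x^2/2\le\Phi(x)\le x^2/2$. If $x\in\mathcal C$, then $\Phi'(x-)\le\rho x\le\Phi'(x+)$.*
2. *If $x\notin\mathcal C$, then $\Delta(r_nx_n)\to1$. Hence $S\subset\mathcal C$.*
3. *If $b>\Phi'(x+)$, both $W(\cdot\mid r_nx_n)$ and $P(\cdot\mid r_nx_n)$ give $[br_n,\infty)$ mass $O(e^{-\varepsilon r_n^2})$ for some $\varepsilon>0$. The analogous bound holds below $\Phi'(x-)$. Moreover, $\Phi'(x\pm)\in S$.*

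*Proof.* Locally uniformly, $r_n^{-2}\log(p/q)(r_nx)\to\rho x^2/2-\Phi(x)$. By (8) this limit is nonpositive, which gives item 1.

If $x\notin\mathcal C$, then $p/q\to0$ uniformly on $r_n[x-\eta,x+\eta]$ for small $\eta$. By (8), the rest of the line contributes $o(1)$ to $c(r_nx_n)$. This gives item 2.

For item 3, choose $h>0$ with $\Phi(x+h)-\Phi(x)<hb$. Chernoff's inequality gives

$$W([br_n,\infty)\mid\xi)\le\exp\{\Lambda(\xi+hr_n)-\Lambda(\xi)-hbr_n^2\}.$$

This is $O(e^{-\varepsilon r_n^2})$ uniformly for $\xi/r_n$ near $x$, and Gaussian averaging gives the bound for $P$. Since $W$ is carried by $\operatorname{supp}Q$, we have $\Phi'(x)\in S$ wherever the derivative exists. The one-sided derivatives are limits of such values. ∎

For $x>0$, convexity and item 1 give $\rho x/2\le\Phi'(x\pm)\le2x$. Thus $S$ meets every interval $[x,\Gamma x]$, where $\Gamma=4/\rho$. The same holds on the negative axis, so $\operatorname{supp}Q$ is unbounded in both directions. Index it so that $y_0\le0<y_1$.

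Fix $z<y_1$ with $\Delta(z)>0$, and then $i\le0$ with $P((-\infty,y_i)\mid z)<\Delta(z)$. Apply Lemma 4 to $y_i,\dots,y_{j-1}$. Necessarily $a<z$, so the count forces $b\le y_{j+L}$, where $L=K_--i$. Therefore

$$\Delta(y)\le P([y_j,\infty)\mid y)\qquad\text{for all }j\ge1\text{ and }y\ge y_{j+L}. \tag{10}$$

The constant $L$ does not depend on $j$.

### D. Excluding Densely Spaced Atoms

**Proposition 1.** *The ratio $y_{j+1}/y_j$ does not tend to $1$ as $j\to\infty$.*

*Proof.* Suppose it does. The proof has three steps. We show that $\Delta$ has a positive, finite Gaussian decay rate, transfer this decay to $u$, and transfer it back with a strict improvement.

Write $A(t)\lesssim B(t)$ if $A(t)\le B(t)e^{o(t^2)}$ as $t\to+\infty$, and put $v=\sigma_{\max}^2-1=\rho/(1-\rho)$. Every scaling limit has $S\supset[0,\infty)$, so $\Phi(x)=\rho x^2/2$ there. Hence, on the positive axis,

$$q(x)=e^{-(1-\rho)x^2/2+o(x^2)},\qquad Q([y,y+1])\lesssim e^{-y^2/(2v)}. \tag{11}$$

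The second bound follows from $q(y/\rho)\ge Q([y,y+1])\varphi(y/v+1)$. Also $(\log(p/q))'(x)=O(1+|x|)$, so (8) gives $|u(x)|\le C(1+|x|)$ on $\mathbb R$.

*Step 1: the decay rate.* Define

$$\beta=\liminf_{y\to+\infty}\frac{-2\log\Delta(y)}{y^2}.$$

In (10) we may choose $j$ with $y_j/y\to1$. Since $1>\rho=\Phi'(1)$, Lemma 5(3) gives $\beta>0$.

We also have $\beta\le1$. Otherwise take $1<\beta'<\beta$. By (8), $F(z)=\Delta(z)e^{\beta'z^2/2}$ is $O(e^{-\varepsilon|z|^2})$ on the positive real and positive imaginary axes. Thus $F(\sqrt w)$ has exponential type in the upper half-plane and decays exponentially on its boundary. By Carlson's theorem [17, §5.8], such a function vanishes identically, contrary to $\Delta\not\equiv0$.

*Step 2: from $\Delta$ to $u$.* Since $uq=q-p$, completing the square gives, for all real $t$ and $h$,

$$\begin{aligned}\int e^{tx}u(x-h)u(x)q(x)\,dx={}&e^{t^2/2}\int e^{ty}\Delta(y+t-h)\,Q(dy)\\&-\sum_k\pi_ke^{\mu_kt+\sigma_k^2t^2/2}(\varphi_{\sigma_k^2}*u)(\mu_k+\sigma_k^2t-h).\end{aligned} \tag{12}$$

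The summands with $\sigma_k^2\ge1$ are nonnegative, because $\varphi_{\sigma_k^2}*u$ is then an average of $\Delta$. The other summands are $O(e^{t^2/2})$ by (8).

Put $\alpha=\frac12\min(\beta,\rho)$, so that $\Delta(y)\lesssim e^{-\alpha y^2}$. Take $h=0$. The half-line $y\le0$ contributes at most $e^{t^2/2}$ to the first term on the right. By (11), the half-line $y>0$ contributes $\lesssim e^{At^2/2}$, where

$$A=1+\max_y\{2y-2\alpha(y+1)^2-y^2/v\}=\frac{1-2\alpha}{2\alpha\rho+1-\rho}\le\frac1{2\alpha+1-\rho}.$$

Since $2\alpha+1-\rho\le1$, we obtain $\int e^{tx}u^2q\lesssim\exp\{t^2/(2(2\alpha+1-\rho))\}$. Choosing $t=(2\alpha+1-\rho)x$ and using (11) yields

$$\Big(\int_x^{x+1}u^2\Big)^{1/2}\lesssim e^{-\alpha x^2/2}. \tag{13}$$

*Step 3: from $u$ to $\Delta$.* Take $h=t$ in (12). The integral against $Q$ now vanishes.

We bound the absolute value of the left side. On $x\ge t$, apply (13) and Cauchy–Schwarz on unit intervals. On $0\le x\le t$, use $|u(x-t)|\le C(1+t)$. The resulting exponent $tx-(\alpha+1-\rho)x^2/2$ is largest at $x=t$, because $\alpha<\rho$. The negative axis contributes $O(1+t)$. The total is therefore $\lesssim e^{A't^2/2}$, where

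$$A'=\max_x\{2x-\alpha(x-1)^2-(\alpha+1-\rho)x^2\}=1+\frac1B,\qquad B=\frac1{\rho-\alpha}-\frac1{1+\alpha}>0.$$

For a component of largest variance, the summand in (12) equals $\pi_ke^{t^2/2}\int e^{ty}\Delta(y)\varphi_v(y-\mu_k)\,dy$. This last integral is therefore $\lesssim e^{t^2/(2B)}$. Choosing $t=By$ gives $\int_y^{y+1}\Delta\lesssim e^{-(B-1/v)y^2/2}$.

All derivatives of $\Delta$ are bounded on $\mathbb R$, by (8). Taylor's theorem and the equivalence of norms on polynomials then give $\Delta(y)\le C_n(\ell^{-1}\int_y^{y+1}\Delta+\ell^n)$ for $0<\ell\le1$ and every $n$. Optimizing $\ell$ and letting $n\to\infty$, we obtain

$$\beta\ge B-\frac1v=\frac{\alpha}{\rho(\rho-\alpha)}+\frac{\alpha}{1+\alpha}. \tag{14}$$

If $\beta\le\rho$, the right side exceeds $\frac\alpha{1-\alpha}+\frac\alpha{1+\alpha}>2\alpha=\beta$. If $\beta>\rho$, it exceeds $1/\rho>1\ge\beta$. Both cases are impossible. ∎

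### E. Geometric Spacing

A *gap* of a set is an interval $(a,b)$, $0<a<b$, that contains none of its points. Its *ratio* is $b/a$.

**Lemma 6 (Local finiteness).** *Every scaling limit $S$ is locally finite in $(0,\infty)$.*

*Proof.* We begin with two observations.

(a) *If $x>0$ and $x\notin\mathcal C$, then $(\Phi'(x+),x)$ contains at most $L$ points of $S$.* Otherwise, for some $b>\Phi'(x+)$ and all large $n$, the interval $(br_n,xr_n)$ contains $L+1$ atoms. Then (10) and Lemma 5(3) give $\Delta(r_nx)\to0$, contradicting Lemma 5(2).

(b) *If $S$ accumulates at $x>0$ from one side, it accumulates at $\rho x$ from the same side.* Indeed, for $s\in S$ with $s>x$, the chord of $\Phi$ over $[x,s]$ has slope $\rho(x+s)/2$. Hence $\Phi'(s-)\in S\cap(\rho x,\rho s]$. The other side is symmetric.

Now suppose that $S$ has a gap $(g_1,g_2)$. Some $x\in(g_1/\rho,g_2/\rho)$ lies outside $\mathcal C$, since otherwise $\Phi'$ would take values in the gap. Let $b$ be the first point of $\mathcal C$ after $x$, so that $g_1/\rho<b\le\Gamma g_2/\rho$. Since $\Phi'(b-)\le\rho b$, applying (a) just below $b$ shows that $(\rho b,b)$ contains at most $L$ points of $S$. This has two consequences:

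- $S$ has a gap beyond $g_1$ of ratio at least $\omega:=\rho^{-1/(L+1)}$;
- $S$ has no accumulation point in $(b,\infty)$, since iterating (b) would put infinitely many points in $(\rho b,b)$.

By the second statement, $S$ has gaps arbitrarily far out. By the first, it has gaps of ratio at least $\omega$ arbitrarily far out.

Call $j\ge1$ *wide* if $y_{j+1}/y_j\ge\sqrt\omega$. By Proposition 1 some scaling limit has a gap, so there are infinitely many wide indices. For successive wide indices $j<j'$, the ratios $y_{j'}/y_j$ are bounded. Otherwise a limit along $r_n=y_j$ would have a gap starting at $1$, but no gap of ratio $\omega$ beyond $\Gamma$.

Every scaling limit therefore has gaps arbitrarily close to $0$. The second consequence above completes the proof. ∎

**Lemma 7 (Rigidity).** *There is an integer $m\ge0$ such that, for every scaling limit, $S\cap(0,\infty)$ is a two-sided geometric sequence of ratio $\gamma_m$. Writing it as $(s_i)$, we have $\Phi'=s_{i-m}$ on $(s_i,s_{i+1})$.*

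*Proof.* Enumerate $S\cap(0,\infty)$ increasingly as $(s_i)_{i\in\mathbb Z}$. The slopes of $\Phi$ on $(0,\infty)$ belong to this set, so $\Phi$ is piecewise linear there. Every positive point of $\mathcal C$ is a kink, because $\Phi-\rho x^2/2$ is nonnegative and strictly concave on each linear piece.

Define $\kappa(i)$ by $\Phi'(s_i+)=s_{i-\kappa(i)}$. Since $\Phi'(s_i+)\le\rho s_{i+1}$, we have $\kappa\ge0$. Observation (a) gives $\kappa\le L$. Since $s_{i+1}$ is a kink, $\kappa$ is nonincreasing.

If $\kappa(i)=\kappa(i+1)=m$, then $\Phi'=s_{i-m}$ throughout $(s_i,s_{i+1})$. Both endpoints lie in $\mathcal C$, so

$$s_{i-m}=\tfrac\rho2(s_i+s_{i+1}). \tag{15}$$

With $e_i=s_i\gamma_m^{-i}$, this reads $e_{i-m}=(e_i+\gamma_me_{i+1})/(1+\gamma_m)$. For $m=0$ it says $e_i=e_{i+1}$. For $m\ge1$, it obtains $(e_{i-m},\dots,e_i)$ from $(e_{i-m+1},\dots,e_{i+1})$ by a stochastic matrix. This matrix is irreducible and has cycles of lengths $m$ and $m+1$. By Perron–Frobenius, its powers contract the positive cone to the ray of constant vectors.

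It follows that $s_{i+1}/s_i=\gamma_{\kappa(+\infty)}$ for all large $i$, and $s_{i+1}/s_i\to\gamma_{\kappa(-\infty)}$ as $i\to-\infty$. If $\kappa$ is constant, the whole sequence is geometric.

It remains to show that $\kappa$ is the same constant in all limits. For a set $A$, let $G_A(r)$ be the largest ratio of a gap of $A$ inside $[r,\Gamma^2r]$, and put $G=G_{\operatorname{supp}Q}$. The function $\log G$ is Lipschitz in $\log r$, and $G(r_n\lambda)\to G_S(\lambda)$ locally uniformly in $\lambda>0$. Moreover, $G_S(\lambda)$ tends to $\gamma_{\kappa(-\infty)}$ as $\lambda\to0$ and equals $\gamma_{\kappa(+\infty)}$ for large $\lambda$.

Let $m$ be the smallest value of $\kappa(+\infty)$ over all scaling limits. Then $G$ stays arbitrarily close to $\gamma_m$ on arbitrarily long and distant intervals of $\log r$. Suppose that $G(r)\not\to\gamma_m$. Choose a sufficiently small $\eta>0$, less than all distances between $\gamma_0,\dots,\gamma_L$. Let $r_n$ be the first points after these intervals at which $|G-\gamma_m|=\eta$.

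A limit along $r_n$ has $|G_S(\lambda)-\gamma_m|\le\eta$ for $\lambda\le1$, with equality at $\lambda=1$. Thus $\kappa(-\infty)=m$. Monotonicity of $\kappa$ and minimality of $m$ force $\kappa\equiv m$. Then $G_S\equiv\gamma_m$, a contradiction. Hence $G\to\gamma_m$, and $\kappa\equiv m$ in every limit. ∎

Several atoms could still merge into one point of $S$. The next lemma excludes this.

**Lemma 8 (No clusters).** *For each $s\in S\cap(0,\infty)$ there is a neighborhood $U$ of $s$ such that $r_nU$ contains exactly one atom for all large $n$.*

*Proof.* By (15), $s_{i-m-1}<\rho s_i<s_{i-m}$, so $\rho s\notin S$. Choose $0<\eta<s$ with $2\eta<\operatorname{dist}(\rho s,S)$, and put $J_n=r_n[s-\eta,s+\eta]$. Split $q=q_-+q_+$ according to whether the atom lies below or above $\rho sr_n$. Since $(\log p)'(x)=-(1-\rho)x+O(1)$, for large $n$ we have

$$(\log(p/q_-))'\ge\eta r_n,\qquad(\log(p/q_+))'\le-\eta r_n\qquad\text{on }J_n.$$

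The function $p/q$ is within a factor two of $\min(p/q_-,p/q_+)$. Its mass $w_n$ on $J_n$ therefore concentrates at a point $t_n\in J_n$: the fraction at distance more than $h$ from $t_n$ is at most $2e^{-\eta r_nh}$. By (8), $w_n$ is bounded, and

$$c(y)=w_n\varphi(y-t_n)+o(1)$$

uniformly on the middle half of $J_n$, together with the first two derivatives.

There is an atom at $r_n(s+o(1))$, and atoms are global maxima of $c$ with value $1$. Hence $w_n\varphi(0)\to1$, and every atom in the middle half is at distance $o(1)$ from $t_n$. For large $n$, $c$ is strictly concave on $[t_n-\frac12,t_n+\frac12]$, so there is only one such atom. ∎

*Proof of Theorem 1, part 2.* Apply Lemmas 7 and 8 along arbitrary subsequences of $r=y_j$. This gives $y_{j+1}/y_j\to\gamma_{m_+}$ with $m_+=m$. Reflecting the source gives the other limit in (7).

Put $x_j=(y_{j+m_+}+y_{j+m_++1})/2$. In a limit along $r=y_j$, the point $\lim x_j/y_j$ lies inside the linear piece of slope $1$, and hence outside $\mathcal C$. Lemmas 5 and 8 give

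$$\Delta(x_j)\to1,\qquad W(\{y_j\}\mid x_j)\to1,\qquad P(\{y_j\}\mid x_j)\to1. \tag{16}$$

The corresponding statement holds on the negative axis. Apply Lemma 4 to $y_{-j},\dots,y_j$ with $j$ large. By (16), $b>x_j$, and $a$ lies to the left of the corresponding negative midpoint. Thus $(a,b)$ contains $y_{-j-m_-},\dots,y_{j+m_+}$, so

$$2j+1+m_++m_-\le2j+K_-.$$

This is the asserted bound. ∎

## IV. The Cost of a Finite Alphabet

**Theorem 2 (Finite-alphabet penalty).** *Let $d=1$, $0<D<D_{\max}$ and $\theta=\theta(D)$. Put $\mathcal E_M=R_M(D)-R(D)$.*

1. *If $\theta\le\sigma_{\min}^2$ and $\theta<\sigma_{\max}^2$, then $\mathcal E_M\ge e^{-CM\log M}$ for $M\ge2$.*
2. *If $\sigma_{\min}^2<\theta<\sigma_{\max}^2$, then $\mathcal E_M>0$ for every $M$, and*
$$\lim_{M\to\infty}\frac1M\log\log\frac1{\mathcal E_M}=2\left(\frac1{\log\gamma_{m_+}}+\frac1{\log\gamma_{m_-}}\right)^{-1}. \tag{17}$$
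*If $K_-=1$, the limit is $\log\frac{\sigma_{\max}^2+\theta}{\sigma_{\max}^2-\theta}$.*
3. *If $\theta\ge\sigma_{\max}^2$, then $\mathcal E_M=0$ for all $M\ge K$.*

*Proof.* Part 3 follows from Theorem 1. For the other parts, rescale to $\theta=1$.

*A general lower bound.* Let a feasible channel have output $Y'\sim Q'$, supported in $\{a_1,\dots,a_M\}$. Put

$$V(y)=\prod_{i=1}^M\frac{(y-a_i)^2}{1+a_i^2}=\sum_{n=0}^{2M}V_ny^n,\qquad\text{so that}\quad\sum_n|V_n|\le2^M.$$

Let $H_0=1$ and $H_{n+1}=2xH_n-H_n'$. By induction, $y^n\varphi_2(y)=(\varphi*(H_n\varphi))(y)$, and the absolute values of the coefficients of $H_n$ sum to at most $(n+1)!$. Hence $V\varphi_2=\varphi*\chi$ with

$$|\chi(x)|\le2^M(2M+1)!\,(1+|x|)^{2M}\varphi(x).$$

Since $\sigma_{\max}^2>1$, we have $p\ge\varepsilon\varphi$, so $\int\chi^2/p\le e^{CM\log M}$. Since $V$ vanishes on $\operatorname{supp}Q'$, we have $\int\chi(q-q')=\int V\varphi_2\,dQ$. Lemma 2 and Cauchy–Schwarz give

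$$I(X;Y')-R(D)\ge e^{-CM\log M}\Big(\int V\varphi_2\,dQ\Big)^2. \tag{18}$$

If $|y|\le r$ and $y$ is at distance at least $\eta\in(0,1]$ from every $a_i$, then $1+|a_i|\le(2+r)|y-a_i|/\eta$. Therefore

$$V(y)\ge\big(\eta/(2+r)\big)^{2M}. \tag{19}$$

*Part 1.* The law $Q$ dominates a positive multiple of Lebesgue measure on $[0,1]$. At least half of this interval is at distance at least $1/(4M)$ from all the $a_i$. Apply (18) and (19).

*Part 2, lower bound.* Let $r_M$ be the $(M+1)$st smallest of the numbers $|y_j|$. By (7), $M^{-1}\log r_M^2$ converges to the right side of (17).

The atoms are uniformly separated. Thus some atom in $[-r_M,r_M]$ is at distance at least a fixed $\eta$ from all the $a_i$. By (16) and its reflection, $Q(\{y_j\})\ge e^{-C(1+y_j^2)}$. As $r_M$ grows exponentially, (18) and (19) give $\mathcal E_M\ge e^{-Cr_M^2}$ for large $M$.

*Part 2, upper bound.* Let $Y$ be the optimal output, and replace it by $y_0$ whenever $|Y|\ge r_M$. For large $M$, the new output takes at most $M$ values, and its rate is at most $R(D)$. Since $Y=\mathbb E[X\mid Y]$ is sub-Gaussian, Cauchy–Schwarz bounds the increase in distortion by $\delta_M=Ce^{-\varepsilon r_M^2}$.

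Fix an $M_0$-point quantizer with distortion $D_0<D$. Use it instead, independently of $X$, with probability $\delta_M/(D-D_0)$. The resulting distortion is at most $D$. Convexity of mutual information in the channel gives

$$\mathcal E_{M+M_0}\le\frac{\delta_M\log M_0}{D-D_0}.$$

The two bounds prove (17). ∎

**Example 2.** Consider two components with variances $1$ and $4$, and the distortion at which $\theta=2$. Whatever the means and positive weights, the ratio of successive atoms tends to $3$, and $\mathcal E_M=\exp(-3^{M+o(M)})$.

**Remark 1.** For a scalar GMM with common variance $\sigma^2$, the middle regime is empty. The two schemes of [1] then attain the entire RDF: posterior label sampling for $D\le\sigma^2$, and SSQ with $M=K$ for $D\ge\sigma^2$.

## V. Multivariate Gaussian Mixtures

Sign changes cannot be counted in $\mathbb R^d$. We use the following fact instead.

**Lemma 9 (Isolated critical points).** *Every real critical point of a finite Gaussian mixture density is isolated among its critical points in $\mathbb C^d$.*

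Finiteness of the real critical set is due to H. Wang [13] for equal covariances, and to Améndola and Rodriguez [14] and Okuno [15] in general. Appendix B repeats the argument of [13], [15] along a complex curve. We need the complex version because it is stable under holomorphic perturbation.

**Theorem 3 (Exact optimality of finite alphabets).** *Let $X$ be a GMM in $\mathbb R^d$, and let $0<D<D_{\max}$.*

1. *If $\theta(D)<\lambda^*$, then $R_M(D)>R(D)$ for every $M$.*
2. *If $\tau^2>\lambda^*$, there are $M<\infty$ and $D_0<D_{\max}$ such that $R_M=R$ on $[D_0,D_{\max}]$.*
3. *If $K=2$ and $\theta(D)>\lambda^*$, then $R_M(D)=R(D)$ for some finite $M$.*

*In particular, some finite $M$ is optimal on an interval adjacent to $D_{\max}$ if and only if $\tau^2>\lambda^*$. If $\tau^2=\lambda^*$, no finite $M$ is optimal at any $D\in(0,D_{\max})$.*

*Proof.* 1) If $Q_\theta$ had bounded support, then $q(x)\le Ce^{-\|x\|^2/(2\theta)+C\|x\|}$. Take an eigenvector of a component covariance with eigenvalue $\lambda^*>\theta$. Then $p/q\to\infty$ uniformly on unit balls whose centers tend to infinity in that direction. This contradicts (3). Now apply Lemma 2.

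2) Put $\delta=D_{\max}-D$. Since $Y=\mathbb E[X\mid Y]$, we have $\mathbb EY=0$ and $\mathbb E\|Y\|^2=\delta$. Jensen's inequality gives $q\ge e^{-\delta/(2\theta)}\varphi_\theta$, and hence

$$c(y)\le e^{\delta/(2\theta)}g_\theta(y),\qquad g_\theta(y):=\sum_k\pi_k\exp\Big(\frac{\mu_k^{\mathsf T}y}{\theta}-\frac{y^{\mathsf T}(\theta I-\Sigma_k)y}{2\theta^2}\Big). \tag{20}$$

As $\delta\downarrow0$, we have $\theta\uparrow\tau^2>\lambda^*$. By (3) and (20), the supports of $Q_\theta$ eventually lie in a fixed closed ball $\mathcal B$.

Also $q\to\varphi_{\tau^2}$ pointwise. The lower bound on $q$ permits dominated convergence, so $c\to g_{\tau^2}$ locally uniformly on $\mathbb C^d$. The limit is a positive multiple of a Gaussian mixture density. By Lemma 9, it has finitely many critical points in $\mathcal B$, each of finite complex multiplicity.

Surround each of these points by a small closed complex ball containing no other critical point. For small $\delta$, Rouché's theorem in several variables shows that $\nabla c$ and $\nabla g_{\tau^2}$ have the same number of zeros in each ball, counted with multiplicity. Moreover, $\nabla c$ has no other zeros in $\mathcal B$. Every support point is a critical point of $c$, so the sum of the multiplicities is a valid $M$.

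3) We use the ridgeline idea of [18]. Write $c=\pi_1c_1+\pi_2c_2$, where $c_k=\varphi_\theta*(p_k/q)$ and $p_k$ is the $k$th component density. Then

$$\nabla^2\log c_k(y)=-I/\theta+\operatorname{Cov}_{k,y}/\theta^2,$$

where the covariance is taken under the density proportional to $p_k(x)\varphi_\theta(x-y)/q(x)$. The factor $\varphi_\theta(x-y)/q(x)$ is log-concave in $x$. The Brascamp–Lieb inequality [19] therefore gives $\operatorname{Cov}_{k,y}\preceq\Sigma_k$, so each $\log c_k$ is strongly concave.

For $t\in[0,1]$, let $y(t)$ be the unique maximizer of $t\log c_1+(1-t)\log c_2$. By the implicit function theorem, $y(t)$ extends analytically to a neighborhood of $[0,1]$. Every critical point of $c$ equals $y(t)$ for a root $t\in[0,1]$ of

$$t\pi_2c_2(y(t))=(1-t)\pi_1c_1(y(t)).$$

This analytic equation fails at $t=0$, so it has finitely many roots in $[0,1]$.

The final assertions follow from parts 1 and 2, since $\theta(D)<\tau^2$. ∎

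**Remark 2.** The condition $\tau^2>\lambda^*$ holds whenever some component has a unit eigenvector $w$ of eigenvalue $\lambda^*$ with $w^{\mathsf T}\mu_k\ne0$. Indeed, $\log\mathbb Ee^{tw^{\mathsf T}X}\ge\log\pi_k+tw^{\mathsf T}\mu_k+t^2\lambda^*/2$. It therefore holds for almost every choice of means when $K\ge2$. It fails when all means coincide.

## VI. Conclusion and Future Work

For a scalar GMM, the extreme component variances divide the RDF into three regimes. Beyond the SLB regime, an excess rate $\epsilon$ requires $\Theta(\log\log(1/\epsilon))$ reproduction points while the water level is below the largest variance. From that level onward, $K$ points are exactly optimal. In every dimension, the inequality $\tau^2>\lambda^*$ decides whether a finite alphabet is optimal near zero rate.

Two questions remain open. When $K_-\ge2$, Theorem 1 bounds the indices $m_\pm$ but does not decide whether positive values occur. For $d\ge2$ and $K\ge3$, we do not know whether $Q_\theta$ is finitely supported throughout $\lambda^*<\theta<\tau^2$.

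## Appendix A: Proof of Lemma 1

Let a channel $V$ have output $Y'\sim Q'$. Put $q'=Q'*\varphi_\theta$, and define $W'$ from $Q'$ as in (4). Then

$$I(X;Y')+\frac{\mathbb E\|X-Y'\|^2}{2\theta}+\frac d2\log(2\pi\theta)=-\mathbb E\log q'(X)+\mathbb E\,D_{\mathrm{KL}}\big(V(\cdot\mid X)\,\|\,W'(\cdot\mid X)\big). \tag{21}$$

Vague compactness and Fatou's lemma give a maximizer of $\mathbb E\log(Q*\varphi_\theta)(X)$ among subprobability measures. It has mass one, since otherwise normalization would improve it. Strict concavity of the logarithm, positivity of $p$, and injectivity of Gaussian convolution give uniqueness.

Differentiating toward $\delta_y$ gives $c(y)\le1$. Conversely, this inequality implies optimality by Jensen's inequality. The function $c$ is smooth and $\int c\,dQ_\theta=1$, which proves (3). It follows that $W$ has output law $Q_\theta$ and uniquely minimizes (21). The identity $\nabla c=0$ on the support gives $\mathbb E[X\mid Y]=Y$.

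For $0<D<D_{\max}$, the infimum $R(D)$ is attained, by tightness and lower semicontinuity. The function $R$ is convex and strictly decreasing there, so it has a supporting slope $-1/(2\theta)$ at $D$. An optimal channel minimizes (21) and hence equals (4).

A channel of the form (4) with nonconstant output determines $\theta$, and $\theta$ determines its distortion. Thus $R$ is differentiable, and $\theta(D)$ is continuous and strictly increasing. Its range consists of those $\theta$ for which $Q_\theta\ne\delta_0$. For $\delta_0$, condition (3) reads $\mathbb Ee^{y^{\mathsf T}X/\theta}\le e^{\|y\|^2/(2\theta)}$ for all $y$, which means $\theta\ge\tau^2$. ∎

## Appendix B: Proof of Lemma 9

We use the following case of Ax's theorem [20, Thm. 3]. If holomorphic germs $f_1,\dots,f_r$ in one variable, $r\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

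Write the density as $\sum_ke^{h_k(y)}$, where $h_k(y)=a_k+b_k^{\mathsf T}y-\frac12y^{\mathsf T}A_ky$ and $A_k\succ0$. Suppose that a real critical point is not isolated in $\mathbb C^d$. The complex critical set then contains a nonconstant holomorphic germ $y(\zeta)$ passing through it at $\zeta=0$. Put $f_k=h_k\circ y$. Stationarity gives

$$y=\Big(\sum_ke^{f_k}A_k\Big)^{-1}\sum_ke^{f_k}b_k,$$

where the matrix is invertible because it is positive definite at $\zeta=0$. Hence the coordinates of $y$, and all the $f_k$, lie in the field $\mathbb F=\mathbb C(e^{f_1},\dots,e^{f_K})$.

Let $r$ be the dimension of the rational span of the $f_k$ modulo constants. Since $y$ is nonconstant, $r\ge1$. Every $e^{f_k}$ is algebraic over the field generated by the exponentials of $r$ of the $f_k$ that form a basis. Thus $\mathbb F$ has transcendence degree at most $r$, contradicting Ax's theorem. ∎

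## References

[1] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

[2] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[3] S. L. Fix, "Rate distortion functions for squared error distortion measures," *Proc. 16th Allerton Conf.*, pp. 704–711, 1978.

[4] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, vol. 40, pp. 1939–1952, 1994.

[5] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[6] J. Zou, T. Shan, L. Fan, J. Gao, and J. Wang, "The first phase transition in rate-distortion theory with Bregman losses: Support bifurcation near zero rate," arXiv:2612.40972.

[7] A. György, T. Linder, P. A. Chou, and B. J. Betts, "Do optimal entropy-constrained quantizers have a finite or infinite number of codewords?" *IEEE Trans. Inf. Theory*, vol. 49, 2003.

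[8] W. A. Finamore and W. A. Pearlman, "Optimal encoding of discrete-time continuous-amplitude memoryless sources with finite output alphabets," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[9] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Proc. 48th Allerton Conf.*, 2010.

[10] S. Karlin, *Total Positivity*. Stanford Univ. Press, 1968.

[11] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," *Proc. ACM STOC*, 2010.

[13] H. Wang, "On finite Gaussian mixtures: Finiteness of the number of modes and an application to NPMLE," arXiv:2608.16675, 2026.

[14] C. Améndola and J. I. Rodriguez, "A ridgeline correspondence criterion: The number of modes of a Gaussian mixture is finite," arXiv:2608.28558, 2026.

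[15] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities," arXiv:2608.30334, 2026.

[16] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, pp. 57–71, 1974.

[17] E. C. Titchmarsh, *The Theory of Functions*, 2nd ed. Oxford Univ. Press, 1939.

[18] S. Ray and B. G. Lindsay, "The topography of multivariate normal mixtures," *Ann. Statist.*, vol. 33, pp. 2042–2065, 2005.

[19] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

[20] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.
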